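# Tell-tale Multiplicity and Conservative Learning of Co-r.e. Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao and Stephan characterised the conservatively learnable classes of co-r.e. sets by covers with canonical tell-tale sets. We extend their theorem to every success probability. A class is conservatively learnable with probability $p$ if and only if it has a uniformly co-r.e. cover, with canonical finite sets, of tell-tale multiplicity at most $\lfloor 1/p\rfloor$. Both directions of the original theorem are also strengthened. A limit-recursive bound on the tell-tales suffices, and the cover can be chosen to capture every finite set exactly $\lfloor 1/p\rfloor$ times. We determine which oracles may supply the tell-tales in the deterministic case, show that the learnability problem is $\Sigma^0_5$-complete for every $p$, and answer the question left open by Gao and Stephan.

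## 1. Introduction

### 1.1 The Inference Problem

In Gold's model [6], a learner receives the elements of an unknown set one at a time and proposes a description of the set after each. It succeeds if its proposals are eventually right. A conservative learner [1] may withdraw a proposal only when the data contradict it.

Gao and Stephan [5] studied descriptions that enumerate the complement of the set. Their main theorem describes the structure of the classes that can be learnt conservatively in this way. The first objective of this paper is to strengthen that theorem and extend it to learners that toss coins. The second is to find the limits of the extension by separating it from neighbouring conditions.

### 1.2 The Computable Model

We write $W_e$ for the $e$-th r.e. set, $\overline W_e$ for its complement, $K$ for the halting problem and $K'$ for its jump. The pairing function satisfies $\langle x,y\rangle\ge x,y$. Put
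$$X\oplus Y=\{2x:x\in X\}\cup\{2y+1:y\in Y\},\qquad B_e=\{\langle e,y\rangle:y\in\mathbb N\}.$$
For standard facts on the arithmetical hierarchy see [15].

A family $L_0,L_1,\ldots$ is *uniformly co-r.e.* if $\{\langle n,x\rangle:x\notin L_n\}$ is r.e. Then $L_{n,s}$ denotes the set of numbers not removed from $L_n$ within $s$ steps. The family *covers* a class $\mathcal C$ if every member of $\mathcal C$ occurs in it. Finite sets $H_0,H_1,\ldots$ are *canonical* if a complete list of $H_n$ can be computed from $n$.

The *content* $\operatorname{cnt}(\sigma)$ of a sequence over $\mathbb N\cup\{\#\}$ is the set of numbers in it. A *text* for $L$ is an infinite sequence with content $L$. The *canonical text* $T_L$ has $x$ in position $x$ if $x\in L$, and $\#$ there otherwise.

A *learner* is a total function $M$ from finite sequences to numbers, recursive unless an oracle is named. Its conjecture on $\sigma$ is $\overline W_{M(\sigma)}$.

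- **Explanatory learning [Gold].** $M$ $Ex$ learns $L$ if it converges on every text for $L$ to one index of $L$.
- **Behaviourally correct learning [Case and Lynes].** $M$ $BC$ learns $L$ if, on every text for $L$, almost all of its conjectures equal $L$.
- **Conservative learning [Angluin].** $M$ $Cnsv$ learns $L$ if it $Ex$ learns $L$ and, for all $\sigma,\tau$,
$$M(\sigma)\ne M(\sigma\tau)\ \Longrightarrow\ \operatorname{cnt}(\sigma\tau)\not\subseteq\overline W_{M(\sigma)}.\tag{1}$$

A class is learnt if each of its members is. Indices are always co-r.e. indices, except in the criterion written $Ex_{r.e.}$.

A *probabilistic learner* [14] also reads a sequence $r$ of fair coin tosses, and $M^r$ is total for every $r$. It learns $\mathcal C$ *conservatively with probability $p$* if, for each $L\in\mathcal C$ and each text for $L$, the following event has probability at least $p$: $M^r$ converges to an index of $L$ and obeys (1) along that text.

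We also need a much weaker notion of success. A learner *hits* $L$ if, on $T_L$, some conjecture contains $L$ and the first such conjecture equals $L$. Nothing is required afterwards, or on other texts.

### 1.3 Examples

**Example [Gold].** The class of finite sets is $Cnsv$ learnable. After $\mathbb N$ is added, it is not even $BC$ learnable.

**Example.** The enlarged class is conservatively learnable with probability $1/2$. One coin decides between always conjecturing $\mathbb N$ and always conjecturing the data seen.

## 2. Objective 1: A Structural Characterisation

### 2.1 Earlier Tell-tale Characterisations

A finite set $H\subseteq L$ is a *tell-tale* for $L$ in a class if no member $X$ of the class satisfies $H\subseteq X\subsetneq L$. Angluin [1] proved that a uniformly recursive family is $Ex_{r.e.}$ learnable exactly when it has uniformly r.e. tell-tales. Lange, Zeugmann and Kapur [10] characterised conservative learning of such families by canonical tell-tales in a covering family. The following theorem applies to arbitrary classes of co-r.e. sets.

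**Theorem (Gao and Stephan [5]).** *A class is $Cnsv$ learnable if and only if it is covered by a uniformly co-r.e. family that has canonical tell-tales.*

For function learning, Pitt [14] showed that success probability above $1/(k+1)$ is equivalent to a team of $k$ learners. This correspondence fails for $Ex_{r.e.}$ learning from text, as shown by Jain and Sharma [7]. Meyer [11] studied conservative probabilistic learning, and its relation to teams, for uniformly recursive families and hypothesis spaces.

Charikar, Pabbaraju and Tewari [4] characterised identification with a list of $k$ guesses, without computability requirements. They use a nested tell-tale condition, which holds exactly when the class is a union of $k$ classes with tell-tales. Theorem 11 shows that this condition is insufficient for co-r.e. families even when all the tell-tales are empty, so a different one is needed.

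### 2.2 Tell-tale Characterisation at Every Success Probability

A pair of sets $(H,G)$ *captures* $X$ if $H\subseteq X\subseteq G$. Given sets $L_n$ and finite sets $H_n\subseteq L_n$, the *multiplicity* of $X$ is the number of different sets $L_n$ such that $(H_n,L_n)$ captures $X$. Thus the $H_n$ are tell-tales exactly when every $L_m$ has multiplicity one.

**Theorem 1.** *Let $k\ge1$ and $\frac1{k+1}<p\le\frac1k$. For any class $\mathcal C$ of co-r.e. sets, the following are equivalent.*

*(i) $\mathcal C$ is conservatively learnable with probability $p$.*

*(ii) $\mathcal C$ has a uniformly co-r.e. cover $(L_n)$ with canonical $H_n\subseteq L_n$ such that every $L_m$ has multiplicity at most $k$.*

*(iii) $\mathcal C$ has a uniformly co-r.e. cover $(L_n)$ with arbitrary sets $H_n\subseteq L_n\cap[0,b(n)]$, where $b$ is $K$-recursive, such that every member of $\mathcal C$ has multiplicity at most $k$.*

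*(iv) $\mathcal C$ has a uniformly co-r.e. cover $(L_n)$ with canonical $H_n\subseteq L_n$ such that every finite set is captured by $(H_n,L_n)$ for exactly $k$ indices $n$.*

*(v) $\mathcal C$ is a union of $k$ $Cnsv$ learnable classes.*

*(vi) Some $K$-recursive probabilistic learner hits each member of $\mathcal C$ with probability greater than $\frac1{k+1}$.*

The theorem of Gao and Stephan is the equivalence of (ii) and (v) for $k=1$. Already in that case, (iii) weakens the hypothesis on the cover, (vi) weakens the hypothesis on the learner, and (iv) strengthens the conclusion.

For $k=1$, the cover in (iv) is one-one, and its tell-tales are non-clashing in the sense of Kirkpatrick, Simon and Zilles [8]. Mousawi and Zilles [13] relate this property to tell-tales in uniformly recursive families.

### 2.3 Systems and Tilings

A *system* is a $K$-r.e. set $S$ of pairs $(H,G)$, where $H$ is a finite set given by a list and $G$ is given by a co-r.e. index. It *isolates* $L$ if some pair of $S$ captures $L$, and every pair $(H,G)$ of $S$ that captures $L$ has $G=L$. A *tiling* is a family $(H_n,L_n)$ as in (iv) with $k=1$.

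In a tiling, no set is captured by two indices $n\ne m$, since both would then capture $H_n\cup H_m$.

The next proof adapts two devices of [5]: working along the increasing enumeration of a set, and shrinking a conjecture after it has been issued. New conjectures arise only at new data, as in witness-based learning [9].

**Lemma 2.** *The sets isolated by a system are covered by a tiling.*

**Proof.** *Removing the oracle.* Write membership of $(H,e)$ in the system as $\exists u\,\forall v\,R(H,e,u,v)$, with $R$ recursive. For the $i$-th triple $(H,e,u)$ put $D_i=H$ and
$$G_i=\begin{cases}\overline W_e&\text{if }\forall v\,R(H,e,u,v),\\ \emptyset&\text{otherwise.}\end{cases}$$
The $G_i$ are uniformly co-r.e. A pair with $G_i=\emptyset$ can capture only $\emptyset$. Hence every isolated set $L$ satisfies
$$\text{some }(D_i,G_i)\text{ captures }L,\text{ and every such }i\text{ has }G_i=L.\tag{2}$$

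*Construction.* We label finite sets $E$ by recursion on $|E|$. Sets with at most one element get no label. For $|E|\ge2$, proceed as follows.

1. If $E-\{\max E\}$ has label $i$ and $E\subseteq G_{i,|E|}$, then $E$ *inherits* the label $i$.
2. Otherwise, if some $i\le|E|$ satisfies $D_i\subseteq E\subseteq G_{i,|E|}$, then $E$ gets the least such label and is called a *node*.
3. Otherwise $E$ gets no label.

This procedure is recursive. For a node $E$ with label $i$, let
$$Z_E=\begin{cases}E\cup\{x\in G_i:x>\max E\}&\text{if }E\subseteq G_i,\\ E&\text{otherwise.}\end{cases}$$
These sets are uniformly co-r.e. Say that the node $E$ captures $X$ if $(E,Z_E)$ does. In that case $E$ is an *initial part* of $X$, meaning $E=X\cap[0,\max E]$.

No set $X$ is captured by two nodes. Otherwise both are initial parts of $X$, say $E\subsetneq E'$, where $E$ has label $i$. Then $Z_E\ne E$, so $X\subseteq Z_E\subseteq G_i$. Every longer finite initial part of $X$ therefore inherits $i$, and $E'$ is not a node.

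Take the pairs $(E,Z_E)$ for all nodes $E$, and the pairs $(E,E)$ for all finite sets $E$ captured by no node. The latter condition is r.e.: it says that $E\not\subseteq Z_{E_0}$ for each of the finitely many nodes $E_0$ that are initial parts of $E$. It holds for all singletons, so there are infinitely many pairs. Enumerating them without repetition gives a tiling.

*Covering.* Let $L$ be isolated. Suppose first that a node $E$ with label $i$ captures $L$. If $Z_E=E$, then $L=Z_E$. Otherwise
$$D_i\subseteq E\subseteq L\subseteq Z_E\subseteq G_i,$$
and (2) gives $L=Z_E$. If $L$ is finite and no node captures it, then $(L,L)$ is in the tiling.

It remains to show that some node captures $L$ when $L$ is infinite. Let $E_t$ consist of the $t$ smallest elements of $L$, and let $i$ be least with $D_i\subseteq L\subseteq G_i$. There is $t_0\ge\max\{2,i\}$ such that, for all $t\ge t_0$, the index $i$ is also least with $D_i\subseteq E_t\subseteq G_{i,t}$. All these $E_t$ have labels. If one of them is a node, its label is $i$ and is inherited forever. If none is a node, the label of $E_{t_0}$ is inherited forever.

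In either case, some node $E_t$ has a label $j$ that all later $E_u$ inherit. Then $E_u\subseteq G_{j,u}$ for all $u\ge t$. Hence $L\subseteq G_j$, and $E_t$ captures $L$. ∎

**Lemma 3.** *The sets $L_n$ of a tiling form a $Cnsv$ learnable class.*

**Proof.** This also follows from [5], but a direct learner is short. It keeps a current number $n$ and conjectures $L_n$. Initially, and whenever $\operatorname{cnt}(\sigma)\not\subseteq L_{n,|\sigma|}$, it resets $n$ to the least number with
$$H_n\subseteq\operatorname{cnt}(\sigma)\subseteq L_{n,|\sigma|}.$$
The search halts because every finite set is captured. A reset occurs only when the data contradict the conjecture, so (1) holds.

Consider a text for $L_m$. Every $n\ne m$ with $H_n\subseteq L_m$ has $L_m\not\subseteq L_n$. Hence every value $n\ne m$ is eventually abandoned, and every sufficiently late search returns $m$. The value $m$ is never abandoned. ∎

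### 2.4 Proof of the Characterisation

Both halves of the proof pass through the following condition.

$(*)$ *There are systems $S_1,\ldots,S_k$ such that each member of $\mathcal C$ is isolated by at least one of them.*

**Proof (⇒).** We show (i) ⇒ (vi) ⇒ $(*)$ ⇒ (iv) ⇒ (ii).

*(i) ⇒ (vi).* A run that obeys (1) on $T_L$ never abandons a conjecture containing $L$. If it also converges to an index of $L$, it hits $L$.

*(vi) ⇒ $(*)$.* As in Pitt's argument [14], we weigh finite sets of coin sequences. Let $M$ be the given learner. A *record* is a triple $(\alpha,\tau,H)$ such that:

- $\tau$ is a finite sequence with $\tau(x)\in\{x,\#\}$ for all $x<|\tau|$;
- $\alpha$ is a binary string, and $M$ halts on $\tau$ and all its prefixes using only the coins in $\alpha$;
- $H$ is a finite superset of $\operatorname{cnt}(\tau)$, and $H\not\subseteq\overline W_{M^\alpha(\rho)}$ for every proper prefix $\rho$ of $\tau$.

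The records form a $K$-r.e. set. The *pair* of a record is $(H,G)$, where
$$G=\overline W_{M^\alpha(\tau)}-\{x<|\tau|:\tau(x)=\#\}.$$

Suppose this pair captures $L$. Then $\tau$ is a prefix of $T_L$. For every $r$ extending $\alpha$, the first conjecture of $M^r$ on $T_L$ that contains $L$ is $\overline W_{M^\alpha(\tau)}$, which contains $G$. Consequently,
$$\text{if }H\subseteq L\subsetneq G,\text{ then }M^r\text{ hits }L\text{ for no }r\text{ extending }\alpha.\tag{3}$$

Conversely, suppose $M^r$ hits $L$, and let $\tau$ be the prefix of $T_L$ at which this happens. Let $\alpha$ be a prefix of $r$ containing all coins read so far. Form $H$ by adding to $\operatorname{cnt}(\tau)$ one element of $L$ missing from each earlier conjecture. This gives a record with $H\subseteq L=G$ such that every extension of $\alpha$ leads to a hit. Call a record with these properties *good for $L$*.

A *bundle* is a nonempty finite set of records whose strings $\alpha$ are pairwise incomparable. Its *weight* is $\sum2^{-|\alpha|}\le1$, and its pair is $(\bigcup H,\bigcap G)$. This pair captures $L$ exactly when the pairs of all its records do. For $j\ge1$, let $S_j$ consist of the pairs of bundles of weight greater than $j/(k+1)$. Each $S_j$ is a system, and $S_j$ is empty for $j>k$.

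Fix $L\in\mathcal C$. The coin sequences that lead to a hit are exactly the extensions of the strings of good records. The minimal such strings are pairwise incomparable and have total weight greater than $1/(k+1)$. So there is a bundle $\beta$ of good records of weight greater than $1/(k+1)$.

Let $j$ be greatest such that a pair of $S_j$ captures $L$. Then $1\le j\le k$. Suppose a bundle $\gamma$ of weight greater than $j/(k+1)$ captures $L$ with $\bigcap G\ne L$. Then (3) applies to every record of $\gamma$, so the strings of $\gamma$ are incomparable with those of $\beta$. Thus $\beta\cup\gamma$ is a bundle of weight greater than $(j+1)/(k+1)$ that captures $L$. This contradicts the choice of $j$. Hence $S_j$ isolates $L$.

*$(*)$ ⇒ (iv).* Apply Lemma 2 to each system and interleave the $k$ tilings.

*(iv) ⇒ (ii).* If $k+1$ indices captured one set, they would all capture the finite union of their sets $H_n$.

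**Proof (⇐).** We show (ii) ⇒ (iii) ⇒ $(*)$ ⇒ (v) ⇒ (i). The first implication is immediate.

*(iii) ⇒ $(*)$.* Replace $H_n$ by $L_n\cap[0,b(n)]$. No multiplicity increases, and a list of $H_n$ is now computable from $K$. Let $S_j$ consist of all pairs
$$(H_{n_1}\cup\dots\cup H_{n_j},\ L_{n_1}\cap\dots\cap L_{n_j})$$
for which $L_{n_1},\ldots,L_{n_j}$ are pairwise different. Inequality of co-r.e. sets is $\Sigma^0_2$, so $S_j$ is a system.

Let $L\in\mathcal C$ have multiplicity $j$. Then $1\le j\le k$, and $L$ is itself one of the $j$ sets counted. Some pair of $S_j$ captures $L$. Any pair of $S_j$ that does so uses all $j$ of these sets, so its second component is $L$. Hence $S_j$ isolates $L$.

*$(*)$ ⇒ (v).* Apply Lemmas 2 and 3.

*(v) ⇒ (i).* Let $M_0,\ldots,M_{k-1}$ be the learners. Divide the coins into blocks of length $k$, read as binary numbers. The first block with value $j<k$ selects $M_j$, so each learner is selected with probability $1/k$.

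On input $\sigma$, inspect the first $|\sigma|$ blocks. If no learner has been selected, or if $\operatorname{cnt}(\sigma)=\emptyset$, output a fixed index of $\emptyset$. Otherwise output $M_j(\sigma)$. Every run obeys (1), and each member of $\mathcal C$ is learnt with probability at least $1/k$. ∎

**Corollary 4.** *Suppose each member of $\mathcal C$ is $Cnsv$ learnt by at least $m\ge1$ of $n$ given $K$-recursive learners. Then $\mathcal C$ is a union of $\lfloor n/m\rfloor$ classes that are $Cnsv$ learnable without an oracle.*

**Proof.** For $k=\lfloor n/m\rfloor$ we have $m/n>1/(k+1)$. Choosing one of the learners almost uniformly, with finitely many coins, gives (vi). ∎

## 3. Objective 2: Separations

### 3.1 Overview of Results

| Possible change to Theorem 1 | Outcome |
|---|---|
| Reduce the multiplicity $k$ | Impossible (Lemma 6) |
| Compute the $H_n$ with a stronger oracle | Fails if $K<_TA\le_TK'$; exact criterion for $k=1$ (Theorem 8) |
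| Give the learner an oracle $A\not\le_TK$ | Fails (Theorem 9) |
| Count subsets or chains in place of multiplicity | Fails (Theorem 11) |
| Use a condition of lower arithmetical complexity | Impossible (Theorem 12) |

### 3.2 Locking Sequences and Markers

Say that $\sigma$ *binds* $M$ to $X$ if $\operatorname{cnt}(\sigma)\subseteq X$ and $X\subseteq\overline W_{M(\sigma\tau)}$ for all $\tau$ with content in $X$. This is a $\Pi^0_1$ condition when $X$ is given by a decision procedure. It is $\Pi^0_2$ when $X$ is given by a co-r.e. index.

**Lemma 5 (after Blum and Blum [3]).**

*(a) If $M$ $BC$ learns $X$, every finite sequence with content in $X$ has an extension that binds $M$ to $X$.*

*(b) If $\sigma$ binds $M$ to $X$, then $M$ $BC$ learns no $Y$ with $\operatorname{cnt}(\sigma)\subseteq Y\subsetneq X$.*

**Proof.** If (a) failed for some sequence, we could extend it by alternately forcing a wrong conjecture and appending the next symbol of $T_X$. This gives a text for $X$ with infinitely many errors. For (b), use a text for $Y$ that begins with $\sigma$. ∎

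Write $1^m0X=[0,m)\cup\{m+1+x:x\in X\}$. For a class $\mathcal D$, put
$$\mathcal D^+=\{\mathbb N\}\cup\{1^m0X:m\in\mathbb N,\ X\in\mathcal D\}.$$

**Lemma 6.**

*(a) If $\mathcal D^+$ is a union of $k+1$ $BC$ learnable classes, where $k\ge0$, then $\mathcal D$ is a union of $k$ such classes.*

*(b) Suppose all members of $\mathcal D=(L_n)$ have multiplicity at most $k$ with respect to sets $H_n$. Assign $\emptyset$ to $\mathbb N$ and $1^m0H_n$ to $1^m0L_n$. Then all members of $\mathcal D^+$ have multiplicity at most $k+1$.*

**Proof.** (a) Some $\sigma$ binds one of the learners to $\mathbb N$. Fix $m$ above all numbers in $\sigma$. That learner learns no set $1^m0X$, so the others between them learn all such sets with $X\in\mathcal D$. Texts and co-r.e. indices translate effectively between $X$ and $1^m0X$.

(b) If $1^{m'}0H_{n'}\subseteq1^m0L_n\subseteq1^{m'}0L_{n'}$, then $m'=m$ and $H_{n'}\subseteq L_n\subseteq L_{n'}$. The pair $(\emptyset,\mathbb N)$ adds one to each multiplicity, and no other pair captures $\mathbb N$. ∎

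Applying this operation $k-1$ times to $\{\emptyset\}$ gives a class that satisfies Theorem 1 for $k$ but is not a union of $k-1$ $BC$ learnable classes. Hierarchies of this kind are familiar from team and list learning [4, 7].

The next lemma uses the last-change device from the separation of finite and behaviourally correct learning in [5].

**Lemma 7.** *For every $\Pi^0_2$ predicate $V$ there are uniformly co-r.e. sets $Y_c$ such that $Y_c=\emptyset$ if $V(c)$ holds, and $Y_c=\{\langle c,s\rangle\}$ for some $s$ otherwise. They are obtained effectively from $V$.*

**Proof.** Take a recursive $f$ such that $V(c)$ holds exactly when $W_{f(c)}$ is infinite. Put $\langle c,s\rangle$ in $Y_c$ if $s$ is least with $W_{f(c),s}=W_{f(c)}$. This is a $\Pi^0_1$ condition: it says that $s=0$ or the set changes at stage $s$, and that it never changes later. ∎

We call the sets $Y_c$ the *markers* for $V$.

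### 3.3 Learning with Oracles

A total function $g$ is *$\Sigma^0_3$ from below* if the relation $x<g(n)$ is $\Sigma^0_3$. A family has *$A$-recursive tell-tales* if $A$ computes from $n$ a list of a tell-tale for its $n$-th member.

**Theorem 8.** *For any oracle $A$, the following are equivalent.*

*(a) Every uniformly co-r.e. family with $A$-recursive tell-tales is $Cnsv$ learnable.*

*(b) Every such family is $BC$ learnable.*

*(c) Every function that is $\Sigma^0_3$ from below and has an $A$-recursive upper bound has a $K$-recursive upper bound.*

*These conditions fail whenever $K<_TA\le_TK'$. When they fail, there is for every $k$ a uniformly co-r.e. family, with $A$-recursive finite sets $H_n$ and all multiplicities at most $k$, that is not a union of $k$ $BC$ learnable classes.*

**Proof.** Clearly (a) implies (b).

*(c) ⇒ (a).* Let $g(n)$ be least such that $L_n\cap[0,g(n))$ is a tell-tale for $L_n$. Then
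$$x<g(n)\iff\exists m\,\bigl(L_n\cap[0,x)\subseteq L_m\subsetneq L_n\bigr).$$
So $g$ is $\Sigma^0_3$ from below. It has an $A$-recursive upper bound, and hence a $K$-recursive one. Theorem 1(iii) applies with $k=1$.

*(b) ⇒ (c).* Let $g\le f$ with $f$ recursive in $A$. Write $x<g(e)$ as $\exists w\,V(e,x,w)$ with $V\in\Pi^0_2$. Using the markers for $V$, form the uniformly co-r.e. family of all sets $B_e\oplus\emptyset$ and
$$P_{e,x,w}=\bigl(B_e-\{\langle e,2x\rangle,\langle e,2\langle x,w\rangle+1\rangle\}\bigr)\oplus Y_{\langle e,x,w\rangle}.$$

Comparing left halves shows that no $P_{e,x,w}$ has a proper subset in the family. So $\emptyset$ is a tell-tale for it. The proper subsets of $B_e\oplus\emptyset$ in the family are the sets $P_{e,x,w}$ for which $V(e,x,w)$ holds. Hence $\{\langle e,2x\rangle:x<f(e)\}\oplus\emptyset$ is a tell-tale for $B_e\oplus\emptyset$.

By (b), some $M$ $BC$ learns the family. With oracle $K$, find $\sigma_e$ binding $M$ to $B_e\oplus\emptyset$, and a number $h(e)$ above all numbers in $\sigma_e$. If $h(e)<g(e)$, choose $w$ with $V(e,h(e),w)$. Then
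$$\operatorname{cnt}(\sigma_e)\subseteq P_{e,h(e),w}\subsetneq B_e\oplus\emptyset,$$
contrary to Lemma 5(b). Thus $g\le h$.

Miller and Martin [12] proved that every nonrecursive set below $K$ computes a function with no recursive upper bound. Relativised to $K$, this gives, for $K<_TA\le_TK'$, an $A$-recursive function with no $K$-recursive upper bound. That function is $K'$-recursive and therefore $\Sigma^0_3$ from below. So (c) fails.

For the last assertion, apply Lemma 6 $k-1$ times to a counterexample to (b). ∎

**Theorem 9.** *Let $A\not\le_TK$ and $k\ge1$. Some class of recursive sets satisfies (vi) with $A$ in place of $K$, but is not a union of $k$ $BC$ learnable classes.*

**Proof.** Put $J=A\oplus\overline A$. Let $\mathcal D$ consist of the sets $B_n$ for $n\in J$, and all nonempty finite subsets of $B_n$ for $n\notin J$.

An $A$-recursive learner hits every member of $\mathcal D$. It conjectures $B_n$ if the data are nonempty and lie in $B_n$ with $n\in J$. Otherwise it conjectures the data seen.

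If a recursive $M$ $BC$ learnt $\mathcal D$, then by Lemma 5 we would have $n\in J$ exactly when some sequence binds $M$ to $B_n$. This would make $J$ a $\Sigma^0_2$ set, giving $A\le_TK$.

If $j$ learners between them hit all members of a class $\mathcal E$, then $j+1$ learners with the same oracle do so for $\mathcal E^+$. One always conjectures $\mathbb N$. Each of the others conjectures $\emptyset$ until the first $\#$ appears, say in position $m$. It then runs an old learner on the shifted remainder of the text, replacing each conjecture $X$ by $1^m0X$.

Apply the operation $k-1$ times to $\mathcal D$. Use finitely many coins to select each of the resulting $k$ learners with probability above $1/(k+1)$. Lemma 6(a) gives the negative assertion. ∎

### 3.4 R.e. Learning Versus Co-r.e. Learning

Gao and Stephan [5] asked whether $Ex_{r.e.}$ learnability can hold, and $BC$ learnability with co-r.e. indices fail, for a uniformly co-r.e. family of recursive sets. We give such a family that defeats every finite team.

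List effectively all finite tuples of learners, called *teams*. To make all entries total, replace a partial recursive $\varphi$ by a total $M$ such that $W_{M(\sigma)}=W_{\varphi(\sigma)}$ if $\varphi(\sigma)$ halts, and $W_{M(\sigma)}=\emptyset$ otherwise. This preserves $BC$ learning.

A *descent* for a team $(M_1,\ldots,M_k)$ in a set $X$ is a sequence of triples $(i_t,\sigma_t,x_t)$, $1\le t\le j$, such that, with $X_t=X-\{x_1,\ldots,x_t\}$:

- the numbers $i_t\in\{1,\ldots,k\}$ are different, and $\sigma_1\preceq\dots\preceq\sigma_j$;
- $\sigma_t$ binds $M_{i_t}$ to $X_{t-1}$;
- $x_t\in X_{t-1}-\operatorname{cnt}(\sigma_t)$.

We allow $j=0$, with $\sigma_0$ empty. Always $j\le k$. A *continuation* is a pair $(i,\sigma)$ such that $i$ is unused, $\sigma\succeq\sigma_j$, and $\sigma$ binds $M_i$ to $X_j$. If $X$ is infinite, every continuation can be completed to a further triple.

**Lemma 10.** *If a descent has no continuation, no member of the team $BC$ learns its last set $X_j$.*

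**Proof.** For $1\le t\le j$ we have $\operatorname{cnt}(\sigma_t)\subseteq\operatorname{cnt}(\sigma_j)\subseteq X_j\subsetneq X_{t-1}$. So $M_{i_t}$ fails by Lemma 5(b). The unused learners fail by Lemma 5(a). ∎

**Theorem 11.** *There is a uniformly co-r.e. family of recursive sets such that:*

*(a) it is $Ex_{r.e.}$ learnable with at most one mind change, where the learner may wait before its first conjecture;*

*(b) each member has at most one proper subset in the family;*

*(c) it is not a finite union of $BC$ learnable classes.*

**Proof.** For each $e$ we build a descent for team $e$ in $B_e$. Code pairs $(i,\sigma)$ by numbers exceeding every number in $\sigma$. Code finite sequences injectively by numbers $[\,\cdots]$ exceeding all their entries.

All sets obtained by removing a given finite set from $B_e$ have known decision procedures. So, given $e$ and a finite sequence of triples, we can uniformly enumerate the numbers that do not code a continuation. Call a number *rejected* once it has been enumerated.

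Suppose $t-1$ triples have been chosen. If there is no continuation, stop. Otherwise let $c_t$ be the least code of a continuation $(i_t,\sigma_t)$. Let $s_t$ be the first stage by which all smaller numbers have been rejected, and put
$$x_t=\langle e,[c_1,s_1,\ldots,c_t,s_t]\rangle.$$
This number differs from the earlier $x_u$ and exceeds every number in $\sigma_t$. Hence $(i_t,\sigma_t,x_t)$ extends the descent. Let $F_e$ be the finite set of all $x_t$ chosen.

The relation $x\in F_e$ is $\Pi^0_1$. Indeed, decode $x$ in the displayed form and compute the triples it describes. Then $x\in F_e$ exactly when this decoding succeeds and, for every $u\le t$, the following hold relative to the first $u-1$ triples:

- $s_u$ is the first stage by which all numbers below $c_u$ have been rejected;
- $c_u$ is never rejected.

The first condition is decidable and the second is $\Pi^0_1$. By induction on $u$, they force agreement with the construction.

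It follows that the sets $B_e-F_e$ are uniformly r.e., and that "$F=F_e$" is a $\Pi^0_2$ predicate of $e$ and a finite set $F$. Take the markers for this predicate. The required family consists of
$$P_{e,F}=(B_e-F)\oplus Y_{\langle e,F\rangle}\qquad(F\subseteq B_e\text{ finite}).$$
It is uniformly co-r.e., and each member is recursive.

(a) The learner waits for a number. While it has seen only even numbers, which have the form $2\langle e,y\rangle$, it outputs a fixed r.e. index of $(B_e-F_e)\oplus\emptyset$. If an odd number appears, that number determines $e$, $F$ and the whole marker. The learner then outputs a fixed r.e. index of $P_{e,F}$.

(b) Suppose $P_{e,F}\subsetneq P_{e',F'}$. Then $e=e'$ and $F\ne F'$. The two markers are disjoint, so the first is empty and $F=F_e$.

(c) The family contains every set $(B_e-F_e)\oplus\emptyset$. By doubling data and taking left halves of conjectures, a team for the family would give a team for all the sets $B_e-F_e$. But team $e$ fails on $B_e-F_e$ by Lemma 10. ∎

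The single mind change is necessary. A family learnable without mind changes has no proper inclusions. If it is uniformly co-r.e., it is therefore $Cnsv$ learnable by Theorem 1 with all $H_n$ empty.

Theorem 11 also explains the definition of multiplicity. One might instead bound the number of members captured by each pair $(H_n,L_n)$, or the length of chains of nested members. With empty $H_n$, the family above meets both bounds with $k=2$. It is a union of two antichains, so it also meets the condition of [4] for $k=2$. Yet by Theorem 1 it is not conservatively learnable with any fixed positive probability.

### 3.5 Complexity of the Characterisation

Beros [2] proved that behaviourally correct learnability of uniformly r.e. families is $\Sigma^0_5$-complete. As in his reductions, we separate "almost all" from "none" and use coinfinite sets.

**Theorem 12.** *For each $p\in(0,1]$, the set of indices of uniformly co-r.e. families that are conservatively learnable with probability $p$ is $\Sigma^0_5$-complete.*

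**Proof.** Condition (iv) asserts the existence of indices for $(H_n)$ and $(L_n)$. Totality, the inclusions $H_n\subseteq L_n$ and the condition on finite sets are $\Pi^0_3$. Covering the given family is $\Pi^0_4$. This gives the upper bound.

For hardness, let $z\in Q\iff\exists a\,P(z,a)$, with $P\in\Pi^0_4$. Replacing $P(z,a)$ by $\exists a'\le a\,P(z,a')$, we may assume that $P(z,a)$ holds for almost all $a$ when $z\in Q$.

Write $\neg P(z,a)$ as $\exists b\,R(z,a,b)$ with $R\in\Pi^0_3$. We may assume that there is at most one such $b$. To arrange this, let the new witness code the least old witness together with the least witnesses to the $\Sigma^0_3$ failures of all smaller ones. The resulting predicate is still $\Pi^0_3$.

Fix $z$. Since $\{e:\overline W_e\text{ is infinite}\}$ is $\Pi^0_3$-complete, we obtain uniformly co-r.e. sets $X_{a,b}\subseteq B_{\langle a,b\rangle}$ that are infinite exactly when $R(z,a,b)$ holds.

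With oracle $K'$, build a descent for team $a$ in $X_{a,b}$ by repeatedly searching for a further triple and appending the first one found. Let $\mathcal D$ consist of all sets $X_{a,b}-\{x_1,\ldots,x_t\}$, $t\ge0$, met in these descents.

The statement that $F$ is one of the sets $\{x_1,\ldots,x_t\}$ for $(a,b)$ is $\Sigma^0_3$. Write it as $\exists w\,V(a,b,F,w)$ with $V\in\Pi^0_2$. Using the markers for $V$, let $\mathcal C_z$ be the family of all sets
$$(X_{a,b}-F)\oplus Y_c,\qquad c=\langle a,b,F,w\rangle.$$
An index of $\mathcal C_z$ is computable from $z$. Its members with empty marker are exactly the sets $X\oplus\emptyset$ with $X\in\mathcal D$.

*Case $z\notin Q$.* For each $a$, some $X_{a,b}$ is infinite. The descent in it reaches a point with no continuation, and team $a$ fails on its last set by Lemma 10. So neither $\mathcal D$ nor $\mathcal C_z$ is a finite union of $BC$ learnable classes. By Theorem 1, $\mathcal C_z$ is not conservatively learnable with probability $p$.

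*Case $z\in Q$.* Only finitely many $X_{a,b}$ are infinite, and each $B_{\langle a,b\rangle}$ contains only finitely many members of $\mathcal D$. So $\mathcal D$ has finitely many infinite members $X$. Each has finitely many subsets in $\mathcal D$, and hence a tell-tale $H_X$ in $\mathcal D$. Consider the system of all pairs

- $(E,E)$, for finite $E$;
- $(H_X\oplus\emptyset,\ X\oplus\emptyset)$, for infinite $X\in\mathcal D$;
- $(\emptyset\oplus\{\langle c,s\rangle\},\ (X_{a,b}-F)\oplus\{\langle c,s\rangle\})$, for all $c=\langle a,b,F,w\rangle$ and all $s$.

Every member of $\mathcal C_z$ is captured by one of these pairs. No pair captures a member other than its own second component. For the three kinds of pair, this holds trivially, by the choice of $H_X$, and because a nonempty marker determines its member. Thus the system isolates every member of $\mathcal C_z$, and $\mathcal C_z$ is $Cnsv$ learnable by Lemmas 2 and 3. ∎

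## 4. Summary of Conclusions

- Conservative learnability with co-r.e. indices and probability $p$ is characterised by tell-tale multiplicity at most $\lfloor1/p\rfloor$. The theorem of Gao and Stephan is the case of multiplicity one.
- The halting problem may be used freely, both by the learner and in bounding the tell-tales. Theorems 8 and 9 show where stronger oracles break the characterisation.
- The question of Gao and Stephan has a positive answer, even with one mind change on the r.e. side and arbitrary finite teams on the co-r.e. side.
- One question is left open. Condition (c) of Theorem 8 is necessary, for every $k$, if $A$-recursive sets $H_n$ are to be allowed in Theorem 1(ii). It is sufficient for $k=1$. Is it sufficient for $k\ge2$?

## References

[1] D. Angluin. Inductive inference of formal languages from positive data. *Information and Control* 45 (1980), 117–135.

[2] A. Beros. Learning theory in the arithmetic hierarchy. *Journal of Symbolic Logic* 79 (2014); arXiv:1302.7069.

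[3] L. Blum and M. Blum. Toward a mathematical theory of inductive inference. *Information and Control* 28 (1975), 125–155.

[4] M. Charikar, C. Pabbaraju and A. Tewari. A characterization of list language identification in the limit. *COLT 2026*, PMLR 336, 1022–1053.

[5] Z. Gao and F. Stephan. Learnability of co-r.e. classes. *LATA 2012*, LNCS 7183. Statements are cited from the accompanying talk, *Learnability of Co-Enumerable Classes*.

[6] E. M. Gold. Language identification in the limit. *Information and Control* 10 (1967), 447–474.

[7] S. Jain and A. Sharma. Computational limits on team identification of languages. *Information and Computation* 130 (1996), 19–60.

[8] D. Kirkpatrick, H. U. Simon and S. Zilles. Optimal collusion-free teaching. *ALT 2019*; arXiv:1903.04012.

[9] T. Kötzing and R. Palenta. A map of update constraints in inductive inference. *ALT 2014*; arXiv:1404.7527.

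[10] T. Zeugmann, S. Lange and S. Kapur. Characterizations of monotonic and dual monotonic language learning. *Information and Computation* 120 (1995), 155–173.

[11] L. Meyer. Probabilistic language learning under monotonicity constraints. *Theoretical Computer Science* 185 (1997), 81–128.

[12] W. Miller and D. A. Martin. The degrees of hyperimmune sets. *Zeitschrift für mathematische Logik und Grundlagen der Mathematik* 14 (1968), 159–166.

[13] S. M. Mousawi and S. Zilles. Positive characteristic sets for relational pattern languages. arXiv:2511.12039 (2025).

[14] L. Pitt. Probabilistic inductive inference. *Journal of the ACM* 36 (1989), 383–433.

[15] R. I. Soare. *Recursively Enumerable Sets and Degrees*. Springer, 1987.
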